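# The Query Complexity of Minimizing the Average Top-k Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average of the $k$ largest of $n$ losses, also called the empirical conditional value-at-risk (CVaR), is a standard objective in fair and robust learning. We determine, up to universal constants, how many evaluations of individual losses and subgradients are needed to minimize it to accuracy $\varepsilon$. For convex Lipschitz losses in high dimension, the answer is
$$\Theta\Big(\frac1{\varepsilon^2}+n\min\Big\{\frac1{k\varepsilon^2},\ \frac1{\sqrt k\,\varepsilon},\ \frac1{\varepsilon^{2/3}}\Big\}\Big).$$
The middle term improves the best published upper bounds by a factor of up to $\varepsilon^{-1/3}$. For the maximal loss ($k=1$), the result removes all logarithmic factors from the known rate. The main algorithm is a single-loop stochastic Lagrangian method that stores one number per loss.

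## I. INTRODUCTION

In empirical risk minimization, a model $x\in X\subset\mathbb R^d$ incurs losses $f_1(x),\dots,f_n(x)$ on $n$ examples or users, and training minimizes their mean. A small mean can hide large losses on a minority. A common remedy is to minimize
$$F(x)=\frac1k\max_{B\subset[n],\,|B|=k}\ \sum_{i\in B}f_i(x). \tag{1}$$
This is the CVaR at level $k/n$ [1], or the average top-$k$ loss [2]. It ranges from the maximal loss at $k=1$ [3] to the mean at $k=n$.

For convex 1-Lipschitz losses on the unit ball, stochastic gradient descent minimizes the mean with $O(\varepsilon^{-2})$ queries to individual losses. For smaller $k$, the losses that matter are hard to find, and they change with $x$. The subgradient method and adaptive sampling [4] need about $n\varepsilon^{-2}$ queries.

Two better bounds are known. Multilevel Monte Carlo gives $\tilde O(n/(k\varepsilon^2))$, which is nearly optimal for sampling from an infinite population [5]. Ball oracle acceleration gives $\tilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$, first for $k=1$ [6], [7] and then for every $k$ [8]. For $k=1$ this matches the lower bound of [6] up to logarithms, with the explicit bound in [8] carrying factors $\log^{11/3}$ and $\log^2$ on its two terms. The further improvement in [9] requires smooth losses. To our knowledge, the complexity for nonsmooth losses has remained open for $1\ll k\ll\varepsilon^{-2}$.

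We show that for all $n$ and $k$ the complexity is $\Theta(\varepsilon^{-2}+n\Pi)$, where
$$\Pi=\min\Big\{\frac1{k\varepsilon^2},\ \frac1{\sqrt k\,\varepsilon},\ \frac1{\varepsilon^{2/3}}\Big\}. \tag{2}$$
The table compares the coefficients of $n$, that is, the numbers of passes over the data.

| Range of $k$ | Earlier upper bound | This paper |
|---|---|---|
| $k\le\varepsilon^{-2/3}$ | $\tilde O(\varepsilon^{-2/3})$ [8] | $\Theta(\varepsilon^{-2/3})$ |
| $\varepsilon^{-2/3}\le k\le\varepsilon^{-2}$ | $\tilde O(\min\{\varepsilon^{-2/3},\,1/(k\varepsilon^2)\})$ [5], [8] | $\Theta(1/(\sqrt k\,\varepsilon))$ |
| $k\ge\varepsilon^{-2}$ | $\tilde O(1/(k\varepsilon^2))$ [5] | $\Theta(1/(k\varepsilon^2))$ |

At $k=\varepsilon^{-4/3}$, for example, the number of passes falls from $\varepsilon^{-2/3}$ to $\varepsilon^{-1/3}$.

Several ingredients come from earlier work. Updating one random multiplier of an augmented Lagrangian appears in [10]. Our gradient estimator is a nonsmooth relative of the dual extrapolation in [11], [12]. Keeping a small set of troublesome constraints goes back to Clarkson [13], and the slow copy of the iterate is the elastic averaging of [14]. The lower bound runs hidden chains of the kind used in [6] in parallel, with the random rotation argument of [15].

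Section II fixes the model and Section III describes the algorithm. Section IV proves the upper bounds, Section V gives instances that match them, and Section VI concludes.

## II. PROBLEM SETUP

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf P_C$ is the projection onto a closed convex set $C$. The symbols $O$, $\Omega$ and $\Theta$ hide only universal constants, which we have not optimized. The symbol $\tilde O$ also hides logarithms.

### A. Query Model

The domain $X$ is a known closed convex subset of the unit ball of $\mathbb R^d$, with $0\in X$. Each $f_i:X\to\mathbb R$ is convex and comes with a fixed choice of subgradients $g_i(x)$ satisfying $\|g_i(x)\|\le1$. In particular, $f_i$ is 1-Lipschitz. A query $(i,x)\in[n]\times X$ returns $f_i(x)$ and $g_i(x)$.

Let $x^*$ minimize $F$, and put $F^*=F(x^*)$. We define $Q(n,k,\varepsilon)$ as the least query budget with which a randomized algorithm finds $\hat x\in X$ satisfying $F(\hat x)\le F^*+\varepsilon$ with probability at least $2/3$, on every instance in every dimension. For radius $R$ and Lipschitz constant $G$, replace $\varepsilon$ by $\varepsilon/(GR)$.

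### B. Threshold Reformulation

By [1],
$$F(x)=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac1k\sum_{i=1}^n(f_i(x)-\alpha)_+\Big\}, \tag{3}$$
and the $k$-th largest loss at $x$ attains the minimum. For $k=1$ this is, up to the penalty weight, the penalized epigraph form on which [16] takes joint subgradient steps in $x$ and $\alpha$.

Let $\alpha^*$ be the $k$-th largest loss at $x^*$. Then (3) gives
$$\alpha^*+\sum_i y_i\,(f_i(x^*)-\alpha^*)\le F^*\qquad\text{for all }y\in[0,1/k]^n. \tag{4}$$

## III. PROBE-AND-AUDIT LAGRANGIAN (PAL) ALGORITHM

PAL maintains an iterate $x_t$, a slow copy $w_t$, a threshold variable $a_t$ and multipliers $y_t\in[0,1/k]^n$. Each loss is either *light* or *heavy*. Its probing probability at step $t$ is $p_{t,i}=1/(2n)$ if it is light and $p_{t,i}=1/(2m)$ if it is heavy. No step is run with more than $m$ heavy losses, so $\sum_ip_{t,i}\le1$.

Given the state at step $t$, define
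$$S_t=\sum_iy_{t,i},\qquad \alpha_t=a_t+6\eta(S_t-1),\qquad c_{t,i}=f_i(x_t)-\alpha_t, \tag{5}$$
$$\hat y_{t,i}=\mathbf P_{[0,1/k]}\Big(y_{t,i}+\frac{p_{t,i}}{12\eta}\,c_{t,i}\Big),\qquad \Delta_{t,i}=\hat y_{t,i}-y_{t,i}. \tag{6}$$
The algorithm computes (6) only for the index it probes. We also write
$$\bar x_t=\frac1t\sum_{s\le t}x_s,\qquad A_i(t)=t f_i(\bar x_t)-\sum_{s\le t}\alpha_s,\qquad A_i(0)=0 .$$

**Algorithm 1: PAL**

*Parameters:* $T$, $\eta>0$ and $\lambda\in[0,1/2]$. If audits are on, also $H,r,m>0$.

*Initialization:* Set $x_1=w_1=0$, $a_1=0$ and $y_1=0$. All losses are light. If audits are on, set $b=0$, $M=\max_if_i(0)$ and $U=0$.

For $t=1,\dots,T$:

1. Draw $I=i$ with probability $p_{t,i}$, and draw no index with the remaining probability. Draw $J=j$ with probability $y_{t,j}/S_t$. Query both losses at $x_t$.
2. Form
$$\xi_t=\Delta_{t,I}/p_{t,I},\qquad G_t=S_t\,g_J(x_t)+\xi_t\,g_I(x_t),\qquad h_t=1-S_t-\xi_t .$$
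Terms involving $I$ are zero if no index was drawn. The term involving $J$ is zero if $S_t=0$.
3. Obtain $y_{t+1}$ from $y_t$ by replacing coordinate $I$, if drawn, with $\hat y_{t,I}$. Set
$$a_{t+1}=\mathbf P_{[-1,1]}(a_t-\eta h_t),\qquad x'_t=\mathbf P_X(x_t-\eta G_t),$$
$$x_{t+1}=(1-\lambda)x_t'+\lambda w_t,\qquad w_{t+1}=\lambda x_t'+(1-\lambda)w_t .$$
4. If audits are on, add $u_t=(M+\|x_t-b\|-\alpha_t)_+$ to $U$. If now $U\ge H$ or $\|w_{t+1}-b\|>r$, perform an *audit*:
   - Query every light loss at $\bar x_t$. Make each one with $A_i(t)>H$ heavy, and reset its multiplier to $0$.
   - If more than $m$ losses are heavy, abort.
   - Set $b=w_{t+1}$ and $U=0$. Query every light loss at $b$, and let $M$ be the largest value ($-\infty$ if no loss is light).

*Output:* $\bar x_T$.

A step costs at most two queries and an audit at most $2n$. If $y_t$ is stored in a binary tree, a step also takes one projection and $O(d+\log n)$ arithmetic operations.

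The estimator $G_t$ is unbiased for $\sum_i\hat y_{t,i}g_i(x_t)$. Its first term has norm at most $S_t$, which the feedback term in (5) controls. Its second term can be large, but the accompanying multiplier update pays for its variance. Audits are needed only for small $k$, where one neglected loss can spoil the output. They detect such a loss before $A_i(t)$ becomes large and move it to the heavy set.

We analyze the algorithm under the following normalization, which Lemma 1 then removes.

**Assumption 1.** $|f_i(x)|\le1$ for all $i\in[n]$ and $x\in X$. In particular, $|\alpha^*|\le1$.

## IV. CONVERGENCE PROPERTIES

Four lemmas precede the two convergence theorems. The first removes Assumption 1, and the second handles large $k$.

**Lemma 1.** Let $0<\delta\le1/2$. After $O(\min\{n,\,n/(k\delta^2)\})$ queries, one can simulate an instance that satisfies Assumption 1, at a cost of two queries per simulated query. With probability at least $0.99$, every $\delta'$-minimizer of this instance is a $(3\delta'+4\delta)$-minimizer of $F$.

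*Proof.* Rank the losses by decreasing $f_i(0)$, breaking ties by index. We first find the value $\theta$ at $0$ of a loss whose rank $k'$ satisfies $|k'-k|\le\delta k$.

If $k\le\delta^{-2}$, query all losses and take $k'=k$. Otherwise draw $q=\lceil 900n/(k\delta^2)\rceil$ independent uniform indices, put $\mu=qk/n$, and select the $\lceil\mu\rceil$-th highest sample.

If $k'>(1+\delta)k$, then fewer than $\mu$ samples have rank at most $(1+\delta)k$. Since $\delta k\ge2$, this binomial count has mean in $[(1+\delta/2)\mu,\,2\mu]$. If $k'<(1-\delta)k$, then a binomial count with mean at most $(1-\delta)\mu$ has reached $\mu$. By Chebyshev's inequality, the two events have total probability at most $9/(\delta^2\mu)\le0.01$.

Now define
$$\tilde f_i(x)=f_i(x)-f_i(0)+\mathbf P_{[-2,2]}(f_i(0)-\theta).$$
In both families $(f_i-\theta)$ and $(\tilde f_i)$, the $k'$-th largest value is $0$ at the origin, so it lies in $[-1,1]$ throughout $X$. In formula (3) at level $k'$ we may therefore restrict $\alpha$ to $[-1,1]$.

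For such $\alpha$, a hinge with $f_i(0)-\theta\ge2$ is in its linear range in both families, and a hinge with $f_i(0)-\theta\le-2$ vanishes in both. All other hinges coincide. Hence the top-$k'$ sums of the two families differ by a constant.

Within each family, the top-$k$ and top-$k'$ sums differ by $|k-k'|$ order statistics, each of which is 1-Lipschitz. So the two top-$k$ averages differ by a $2\delta$-Lipschitz function, which varies by at most $4\delta$ on $X$. The instance $(\tilde f_i/3)$ has the stated properties. ∎

**Lemma 2.** Under Assumption 1, any $T\ge n/k$ queries suffice to find $\bar x$ with $\mathbb EF(\bar x)-F^*\le5\sqrt{n/(kT)}$.

*Proof.* Run stochastic subgradient descent on the expression in (3), starting from $(0,0)$, with step size $\eta=\sqrt{k/(nT)}$. That is, draw $I$ uniformly, put $\zeta_t=(n/k)\mathbf 1\{f_I(x_t)>a_t\}$, and set
$$x_{t+1}=\mathbf P_X(x_t-\eta\zeta_tg_I(x_t)),\qquad a_{t+1}=a_t-\eta(1-\zeta_t).$$
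The threshold rises only when it is below $1$, so $a_{T+1}\le1+\eta n/k$. Therefore $\sum_t\zeta_t=T+a_{T+1}/\eta\le3T$.

The squared norm of the stochastic subgradient is at most $1+2\zeta_t^2=1+2(n/k)\zeta_t$. These bounds sum to at most $7Tn/k$. The standard regret bound against $(x^*,\alpha^*)$ is thus
$$\frac1\eta+\frac{7\eta Tn}{2k}\le5\sqrt{Tn/k}.$$
Dividing by $T$ and using convexity and (3) proves the claim for the average iterate. ∎

The next two lemmas concern PAL under Assumption 1, with or without audits. Let $\tau\le T$ be the last step executed, and let $\mathbb E_t$ denote expectation given the history before step $t$. Put
$$V_t=\sum_i\frac{\Delta_{t,i}^2}{p_{t,i}},\qquad D_t=\|x_t'-w_t\|,$$
$$\Phi_t=\frac{\|x_t-x^*\|^2+\|w_t-x^*\|^2+(a_t-\alpha^*)^2}{2\eta}.$$

**Lemma 3.** At every executed step,
$$\alpha_t-F^*+\sum_i\hat y_{t,i}c_{t,i}+\frac{\lambda}{2\eta}\mathbb E_tD_t^2\le\Phi_t-\mathbb E_t\Phi_{t+1}+2\eta+5\eta V_t. \tag{7}$$

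*Proof.* We omit the index $t$ where possible and write $\hat S=\sum_i\hat y_i$. By construction,
$$\mathbb E_t\xi=\hat S-S,\qquad \mathbb E_t\xi^2=V,\qquad \mathbb E_tG=\sum_i\hat y_ig_i(x_t),\qquad \mathbb E_th=1-\hat S.$$
Since $S^2\le2+2(S-1)^2$, we have
$$\mathbb E_t(\|G\|^2+h^2)\le 2S^2+2(S-1)^2+4V\le4+6(S-1)^2+4V .$$
Mixing $x'_t$ with $w_t$ lowers the sum of their squared distances to $x^*$ by $2\lambda(1-\lambda)D^2\ge\lambda D^2$. Projections are nonexpansive and $\hat y_i\ge0$, so convexity gives
$$\begin{aligned}\mathbb E_t\Phi_{t+1}+\frac\lambda{2\eta}\mathbb E_tD^2\le{}&\Phi_t-\sum_i\hat y_i(f_i(x_t)-f_i(x^*))-(1-\hat S)(a_t-\alpha^*)\\&+2\eta+3\eta(S-1)^2+2\eta V.\end{aligned}\tag{8}$$
Next use (5), the inequality $2zz'\ge z^2-(z-z')^2$, and $(\hat S-S)^2\le V$:
$$\begin{aligned}(1-\hat S)(a_t-\alpha^*)&=(1-\hat S)(\alpha_t-\alpha^*)+6\eta(S-1)(\hat S-1)\\&\ge(1-\hat S)(\alpha_t-\alpha^*)+3\eta(S-1)^2-3\eta V.\end{aligned}$$
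Substituting this in (8) cancels the terms in $(S-1)^2$. Finally, (4) gives
$$\sum_i\hat y_i(f_i(x_t)-f_i(x^*))+(1-\hat S)(\alpha_t-\alpha^*)\ge\alpha_t+\sum_i\hat y_ic_i-F^*,$$
and (7) follows. ∎

To sum (7), define the overflow $\omega_{t,i}=(c_{t,i}-12\eta\Delta_{t,i}/p_{t,i})_+$. By (6), the expression in parentheses can be positive only if $\hat y_{t,i}=1/k$, and negative only if $\hat y_{t,i}=0$. Since $2\hat y\Delta=\hat y^2-y^2+\Delta^2$, it follows that
$$c_{t,i}\le\frac{12\eta\Delta_{t,i}}{p_{t,i}}+\omega_{t,i},\qquad \hat y_{t,i}c_{t,i}=\frac{6\eta}{p_{t,i}}\big(\hat y_{t,i}^2-y_{t,i}^2+\Delta_{t,i}^2\big)+\frac{\omega_{t,i}}k. \tag{9}$$

For each loss $i$, split the executed steps into its light *period* and its heavy period, which may be empty. In a period $e$, the probing probability is a constant $p_e$ and the multiplier starts at $0$. Define
$$R_e=\frac{12\eta}{p_e}\sum_{t\in e}\Delta_{t,i},\qquad W_e=\sum_{t\in e}\omega_{t,i},\qquad K_e=\frac{W_e}k+\frac{p_e^2R_e^2}{576\eta}\ge0 .$$
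By (9) and the inequality of arithmetic and geometric means,
$$\frac1k\sum_{t\in e}c_{t,i}\le\frac{R_e+W_e}{k}\le K_e+\frac{144\eta}{k^2p_e^2}. \tag{10}$$

**Lemma 4.** With $e$ ranging over all periods of all losses,
$$\mathbb E\Big[\sum_{t\le\tau}\Big(\alpha_t-F^*+\frac\eta2V_t+\frac\lambda{2\eta}D_t^2\Big)+\sum_eK_e\Big]\le\frac3{2\eta}+2\eta T. \tag{11}$$

*Proof.* The events $\{t\le\tau\}$ and $\{t\in e\}$ are determined before step $t$. Let $Y_e$ be the multiplier at the end of period $e$, before any reset. Telescoping gives
$$\mathbb EY_e^2=p_e\,\mathbb E\sum_{t\in e}(\hat y_{t,i}^2-y_{t,i}^2).$$
Insert (9) in (7), sum over $t\le\tau$, and use $\Phi_1\le3/(2\eta)$. This yields
$$\mathbb E\Big[\sum_{t\le\tau}\Big(\alpha_t-F^*+\eta V_t+\frac\lambda{2\eta}D_t^2\Big)+\sum_e\Big(\frac{W_e}k+\frac{6\eta Y_e^2}{p_e^2}\Big)\Big]\le\frac3{2\eta}+2\eta T. \tag{12}$$
Let $Z_e=\sum_{t\in e}(\mathbf 1\{I_t=i\}-p_e)\Delta_{t,i}$. This is a sum of martingale differences, so $\mathbb EZ_e^2\le p_e\mathbb E\sum_{t\in e}\Delta_{t,i}^2$. Also $p_eR_e=12\eta(Y_e-Z_e)/p_e$. Hence
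$$\mathbb E\sum_e\frac{p_e^2R_e^2}{576\eta}\le\frac\eta2\,\mathbb E\Big[\sum_e\frac{Y_e^2}{p_e^2}+\sum_{t\le\tau}V_t\Big].$$
Together with (12), this proves (11). ∎

Both theorems use two further facts. The first follows from convexity and the second from (1):
$$A_i(t)\le A_i(s)+\sum_{s<s'\le t}c_{s',i}\qquad(0\le s\le t\le\tau), \tag{13}$$
$$\tau F(\bar x_\tau)=\sum_{t\le\tau}\alpha_t+\frac1k\max_{|B|=k}\sum_{i\in B}A_i(\tau). \tag{14}$$

**Theorem 1.** Under Assumption 1, run PAL without audits, with $\lambda=0$ and $\eta=(2T+576n^2/k)^{-1/2}$. It makes at most $2T$ queries, and
$$\mathbb EF(\bar x_T)-F^*\le\frac4{\sqrt T}+\frac{60\,n}{\sqrt k\,T}.$$

*Proof.* Here $\tau=T$ and every loss stays light, so $p_e=1/(2n)$. By (14), (13) with $s=0$, and (10),
$$TF(\bar x_T)\le\sum_t\alpha_t+\sum_eK_e+\frac{576\eta n^2}k .$$
Lemma 4 now gives
$$T\big(\mathbb EF(\bar x_T)-F^*\big)\le\frac3{2\eta}+\eta\Big(2T+\frac{576n^2}k\Big)=\frac5{2\eta}\le4\sqrt T+\frac{60n}{\sqrt k}.\qquad∎$$

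**Theorem 2.** Let Assumption 1 hold. Let $0<\delta\le1/24$ and $P=\delta^{-2/3}$, and suppose $k\le P$. Run PAL with audits and
$$T=\lceil nP+\delta^{-2}\rceil,\quad H=\delta T,\quad \eta=\frac1H,\quad\lambda=\frac PT,\quad r=P^{-1/2},\quad m=\frac H{24}.$$
Then:

1. $\mathbb E\big[\mathbf 1\{\text{no abort}\}\,(F(\bar x_T)-F^*)\big]\le8\delta$.
2. The probability of aborting is $O(\delta^{1/3})$.
3. The expected number of queries is at most $183\,T$.

*Proof.* The parameters satisfy $\lambda\le1/2$ and
$$\eta T=1/\delta\le H,\qquad \sqrt{nT}\le Tr=PH,\qquad n^2\le PH^2. \tag{15}$$

*Light losses stay small.* We have $M\le1$, $\|x_t-b\|\le2$ and $\alpha_t\ge-1-6\eta\ge-2$. Thus $u_t\le5\le H$, and the counter $U$ never exceeds $2H$.

Suppose loss $i$ is light during step $t$. Let $s<t$ be the time of the last earlier audit, with $s=0$ if there was none. Then $A_i(s)\le H$. The Lipschitz property gives $c_{s',i}\le u_{s'}$ for $s<s'\le t$. By (13),
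$$A_i(t)\le3H\quad\text{whenever loss $i$ is light during step $t$}. \tag{16}$$

*Accuracy.* In (14), bound $A_i(\tau)$ by using (16) at the end of the light period, and (13) and (10) over the heavy period. Since $576\eta m^2=H$, we obtain
$$\tau F(\bar x_\tau)\le\sum_{t\le\tau}\alpha_t+4H+\sum_{e\text{ heavy}}K_e .$$
The right side of (11) is at most $3.5H$, so
$$\mathbb E\Big[\tau(F(\bar x_\tau)-F^*)+\sum_{e\text{ light}}K_e+\sum_{t\le\tau}\Big(\frac\eta2V_t+\frac\lambda{2\eta}D_t^2\Big)\Big]\le8H. \tag{17}$$
Every term in (17) is nonnegative. The first term proves claim 1. The others give
$$\mathbb E\sum_{e\text{ light}}W_e\le8PH,\qquad \mathbb E\sum_{e\text{ light}}R_e^2=O(n^2), \tag{18}$$
$$\mathbb E\sum_{t\le\tau}V_t\le16H^2,\qquad \mathbb E\sum_{t\le\tau}D_t\le\sqrt{16T/\lambda}=4Tr, \tag{19}$$
where the last bound uses the Cauchy–Schwarz inequality.

*Few losses become heavy.* If a loss becomes heavy, then (13) and (10) show that its light period has $R_e+W_e>H$. So $R_e>H/2$ or $W_e>H/2$. The number of such losses is therefore at most
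$$\sum_{e\text{ light}}\Big(\frac{4R_e^2}{H^2}+\frac{2W_e}H\Big).$$
By (15) and (18), this has expectation $O(P)$. Since $m\ge1/(24\delta)$, Markov's inequality bounds the probability of aborting by $O(P\delta)=O(\delta^{1/3})$. This is claim 2.

*Few audits occur.* The path of $w_t$ has length $\lambda\sum_tD_t$, whose expectation is at most $4Pr$ by (19). Hence the condition $\|w_{t+1}-b\|>r$ triggers at most $4P$ audits in expectation.

The condition $U\ge H$ triggers at most $\sum_tu_t/H$ audits. The light set does not change between audits, so
$$u_t\le\max_{i\text{ light}}(c_{t,i})_++2\|x_t-b\|,$$
where an empty maximum is $0$. For a light loss, $|\Delta_{t,i}|/p_{t,i}\le\sqrt{2nV_t}$. Moreover, with $D_0=0$,
$$\|x_t-b\|\le\|x_t-w_t\|+\|w_t-b\|\le D_{t-1}+r .$$
Combining these bounds with (9) gives
$$u_t\le12\eta\sqrt{2nV_t}+\sum_{i\text{ light}}\omega_{t,i}+2D_{t-1}+2r .$$
By the Cauchy–Schwarz inequality, (18), (19) and (15),
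$$\mathbb E\sum_{t\le\tau}u_t\le48\sqrt{2nT}+8PH+10Tr\le86PH .$$
So the expected number of audits is at most $90P$. The expected number of queries is at most $n+2T+180nP\le183T$, which is claim 3. ∎

**Corollary 1.** For $1\le k\le n$ and $0<\varepsilon\le1$, we have $Q(n,k,\varepsilon)=O(\varepsilon^{-2}+n\Pi)$.

*Proof.* Put $\delta=c\varepsilon$ for a small universal constant $c$, and apply Lemma 1. This costs $O(\min\{n,\,n/(k\varepsilon^2)\})=O(n\Pi)$ queries.

If $k\ge\varepsilon^{-2}$, Lemma 2 reaches expected error $\delta$ within the claimed budget. If $\varepsilon^{-2/3}\le k\le\varepsilon^{-2}$, Theorem 1 does so. In both cases Markov's inequality finishes the proof.

If $k\le\varepsilon^{-2/3}$, use Theorem 2 and stop after $2300T$ queries. Consider three bad events: aborting, exhausting the budget, and finishing with error above $100\delta$. For small $c$, each has probability at most $0.08$. Including the failure of Lemma 1, the total is below $1/3$. Outside these events, the error in $F$ is at most $304\delta\le\varepsilon$. ∎

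## V. WORST-CASE EXAMPLES

Three families of instances show that Corollary 1 is tight. For each random instance below, we may fix the algorithm's random bits and treat it as deterministic. The first bound is classical.

**Lemma 5** ([17]; see also [18])**.** For $0<\varepsilon\le1/640$, minimizing a single convex 1-Lipschitz function on the unit ball to accuracy $\varepsilon$, with probability $2/3$, requires $\Omega(\varepsilon^{-2})$ value and subgradient queries in sufficiently high dimension.

Taking all $f_i$ equal gives $Q(n,k,\varepsilon)=\Omega(\varepsilon^{-2})$. The second family hides several chains among losses that are identically zero.

**Lemma 6.** Let $\ell\ge1$ be an integer, and put $s=\lceil k/\ell\rceil$ and $N=s\ell$. If $N\le n/2$ and $\varepsilon<1/(8\ell\sqrt N)$, then $Q(n,k,\varepsilon)>n\ell/64$.

*Proof.* Let $X$ be the unit ball, and put $\rho=N^{-1/2}$ and $\gamma=\rho/(8\ell)$. Draw a uniformly random orthonormal family $(v_{\nu,j})_{\nu\in[s],\,j\in[\ell]}$ in $\mathbb R^d$. Write $z_{\nu,0}(x)=\rho$ and $z_{\nu,j}(x)=\langle v_{\nu,j},x\rangle$. Link $j$ of chain $\nu$ is the loss
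$$x\mapsto\Big(\frac{z_{\nu,j-1}(x)-z_{\nu,j}(x)}2-\gamma\Big)_+ ,$$
with subgradient $0$ wherever it vanishes. Place the $N$ links at distinct, uniformly random indices in $[n]$, and let all other losses be zero. Every loss vanishes at the unit vector $\rho\sum_{\nu,j} v_{\nu,j}$, so $F^*=0$.

*An idealized oracle.* Consider an algorithm that makes $q\le n\ell/64$ queries. We run it against an oracle that reveals the links of each chain in order, together with their indices and vectors. Call the first unrevealed link of a chain its *frontier*. The rules are:

- A query to a frontier link reveals it and is answered truthfully.
- A query to a revealed link is answered truthfully.
- Every other query returns value $0$ and subgradient $0$.
- After each phase of $\lceil n/4\rceil$ queries, the frontier of every unfinished chain is revealed.

*Few links are revealed.* Fix a frontier link. Condition on the history, the vectors, and the indices of all other links. The index of this link is then uniform over the positions consistent with the history.

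The link was not a frontier during any query of an earlier phase. Hence the consistent positions include every index that holds no other link and has not been queried in the current phase. There are at least $n/4$ such indices.

So each query hits some frontier with probability at most $4s/n$. The ends of phases reveal at most $4sq/n$ further links. The expected number of revealed links is thus at most $8sq/n\le N/8$. With probability at least $3/4$, fewer than $N/2$ links are revealed, and then at least $s/2$ chains are unfinished.

*The idealized answers are correct.* Condition instead on the history and all indices. By rotation invariance, each unrevealed vector $v$ is uniform on the unit sphere orthogonal to the revealed vectors. Hence $\mathbb E\langle v,x\rangle^2\le1/(d-N)$ when $x$ is the next query point or the output.

Choose $d\ge N+4N(q+1)/\gamma^2$. By Markov's inequality and a union bound, with probability at least $3/4$ all these inner products are less than $\gamma$ in absolute value. A link beyond the frontier involves two unrevealed vectors, so it then vanishes whenever it is queried. On this event the idealized and true runs coincide.

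*The output is suboptimal.* Both events hold with probability at least $1/2$. In that case, the links of each unfinished chain sum at the output $\hat x$ to at least
$$\frac{\rho-z_{\nu,\ell}(\hat x)}2-\ell\gamma\ge\frac\rho4 .$$
Since $N\ge k$, the value $F(\hat x)$ is at least the mean of the $N$ links. Therefore
$$F(\hat x)\ge\frac{s\rho}{8N}=\frac1{8\ell\sqrt N}>\varepsilon.\qquad∎$$

The third family adapts the two-point testing argument of [5] to a finite list with indexed queries.

**Lemma 7.** If $\varepsilon\le1/640$ and $k\varepsilon^2\ge1/256$, then $Q(n,k,\varepsilon)=\Omega(n/(k\varepsilon^2))$.

*Proof.* Let $X=[-1,1]$ and $\beta=320\varepsilon\le1/2$. Then $k\beta^2\ge400$ and $k\ge1600$. Draw a uniform sign $\sigma$. Independently for each $i$, let $f_i=0$ with probability $1-k/(2n)$. Otherwise let $f_i(x)=(1+\sigma_ix)/2$, where $\sigma_i$ is a random sign with mean $\sigma\beta$.

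Let $L$ be the number of nonzero losses and $\Sigma$ the sum of their signs. Given $\sigma$, these have means $k/2$ and $\sigma\beta k/2$, and variances at most $k/2$. By Chebyshev's inequality, both $L\le k$ and $\sigma\Sigma\ge\beta k/4$ hold except with probability at most
$$\frac2k+\frac8{k\beta^2}<0.03 .$$
On this event, $F(x)=(L+\Sigma x)/(2k)$. Every $x$ with $\sigma x\ge0$ then has error at least $\beta/8>\varepsilon$.

We may let a query reveal the whole loss. The Kullback–Leibler divergence between the laws of one loss under $\sigma=1$ and $\sigma=-1$ is
$$\frac{k}{2n}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{2k\beta^2}n .$$
By the chain rule and Pinsker's inequality, after $q\le n/(64k\beta^2)$ queries the two laws of the transcript are within total variation distance $1/8$. Hence $\sigma\hat x\ge0$ with probability at least $7/16$. The algorithm fails with probability at least $7/16-0.03>1/3$. ∎

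These bounds combine into the main result.

**Theorem 3.** For all $1\le k\le n$ and $0<\varepsilon\le1/640$,
$$Q(n,k,\varepsilon)=\Theta\Big(\frac1{\varepsilon^2}+n\min\Big\{\frac1{k\varepsilon^2},\ \frac1{\sqrt k\,\varepsilon},\ \frac1{\varepsilon^{2/3}}\Big\}\Big).$$

*Proof.* By Corollary 1 and Lemma 5, it remains to show that $Q=\Omega(n\Pi)$. If $k\varepsilon^2\ge1/256$, this follows from Lemma 7.

Otherwise $\Pi\ge16$, and we take $\ell=\lfloor\Pi/16\rfloor\ge\Pi/32$. The number $N$ in Lemma 6 is at most $2\max\{k,\ell\}$. By (2), $\ell\sqrt k\le1/(16\varepsilon)$ and $\ell^{3/2}\le1/(64\varepsilon)$. Hence $8\ell\sqrt N<1/\varepsilon$.

If $N\le n/2$, Lemma 6 gives $Q=\Omega(n\Pi)$. If $N>n/2$, then
$$n\Pi\le4\max\{k\Pi,\ \Pi^2\}\le4\max\{\sqrt k/\varepsilon,\ \varepsilon^{-4/3}\}\le4\varepsilon^{-2},$$
and Lemma 5 suffices. ∎

## VI. CONCLUSION

We have determined, up to constants, the dimension-free query complexity of minimizing the average top-$k$ loss of convex Lipschitz functions. It has three regimes, with transitions at $k=\varepsilon^{-2/3}$ and $k=\varepsilon^{-2}$. In the middle regime, a method that makes two queries per step is optimal and polynomially faster than earlier methods. For the maximal loss, the complexity is $\Theta(n\varepsilon^{-2/3}+\varepsilon^{-2})$, with no logarithmic factor.

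The chain lower bound needs a large dimension, so the complexity in a fixed dimension is not settled here. Another open question is whether equally sharp bounds hold for arbitrary weighted sums of the sorted losses.
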